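# No prescribed averaging scheme finds the nearest fixed point of every nearly nonexpansive mapping

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid steepest descent method of Sahu and Yao requires step sizes adapted to the rate at which the iterates of the constraint mapping become nonexpansive. We show that no method with prescribed convex coefficients, explicit or implicit, can avoid such a requirement. Given countably many such methods, each correct for nonexpansive mappings, we construct one nearly nonexpansive self-mapping of a ball in $\mathbb R^3$ for which all of them, started at the anchor, diverge. The iterates of this mapping converge uniformly to a nonexpansive retraction and share a Lipschitz constant as close to $1$ as desired. For the Sahu–Yao method with decreasing steps satisfying a doubling condition, we show that $a_n=o(\alpha_n)$ cannot be relaxed to $a_n\le\delta\alpha_n$ for any $\delta>0$. Without this condition, their method for convex minimization can have unbounded orbits in $\ell^2$.

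**Keywords.** Averaging scheme; Convex minimization; Hybrid steepest descent method; Nearly nonexpansive mapping; Variational inequality.

**2020 Mathematics Subject Classification.** 47H09, 47J25, 47J26, 90C25.

## 1. Introduction

Let $C$ be a closed convex subset of a real Hilbert space $X$, and let $T:C\to C$ have a nonempty closed convex fixed point set $\mathrm{Fix}(T)$. If $\mathscr F:C\to X$ is $\eta$-strongly monotone and $L$-Lipschitz, exactly one $x^*\in\mathrm{Fix}(T)$ satisfies

$$\langle\mathscr F(x^*),x-x^*\rangle\ge0\quad\text{for all }x\in\mathrm{Fix}(T).\tag{1.1}$$

In the simplest case $\mathscr F(x)=x-u$, the solution is the fixed point nearest to the *anchor* $u$. For nonexpansive $T$, this case is solved by the methods of Browder [3] and Halpern [8, 18], and the general case by Yamada's hybrid steepest descent method [19].

Sahu and Yao [14] treated uniformly continuous mappings that satisfy only

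$$\|T^nx-T^ny\|\le k_n(\|x-y\|+a_n),\qquad 1\le k_n\to1,\quad 0\le a_n\to0.\tag{1.2}$$

They take $\mu\in(0,2\eta/L^2)$ with $(I-\alpha\mu\mathscr F)(C)\subseteq C$ for $\alpha\in(0,1]$, and iterate

$$y_n=x_n-\alpha_n\mu\mathscr F(x_n),\qquad x_{n+1}=(1-\lambda_n)y_n+\lambda_nT^ny_n.\tag{1.3}$$

Their Theorem 3.2 gives $x_n\to x^*$ under four hypotheses:

- (A1) $\alpha_n\in(0,1]$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- (A2) $0<\inf\lambda_n\le\sup\lambda_n<1$;
- (A3) $\sum(k_n-1)<\infty$ and $a_n/\alpha_n\to0$;
- (A4) $T^nx_n-T^{n+1}x_n\to0$ and $T^ny_n-T^{n+1}y_n\to0$.

They apply it to $T=I-\nabla\psi$, where $\psi$ is convex and $\nabla\psi$ need not be Lipschitz.

To arrange (A3), one must know how fast $a_n$ tends to zero. A similar dependence appears for the asymptotically nonexpansive mappings of Goebel and Kirk [7], where $a_n=0$. The implicit method of Lim and Xu [10] and the Cesàro mean methods of Shimizu and Takahashi [15] and of Shioji and Takahashi [16] all tie their coefficients to $\{k_n\}$. One might hope to remove the dependence by using higher powers, further averaging, implicit steps or restarts. This suggests the following question.

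**Problem 1.1.** Can (A3) be weakened? Is there any method, with convex coefficients fixed in advance, that solves (1.1) for all uniformly continuous mappings satisfying (1.2)?

Our main result, Theorem 3.1, answers the second question negatively, already for $X=\mathbb R^3$, $k_n=1$ and $\mathscr F(x)=x-u$. Theorem 3.2 shows that, for (1.3) with steps such as $\alpha_n=(n+1)^{-\theta}$, $0<\theta\le1$, the ratio $a_n/\alpha_n$ cannot be allowed any positive limit. In Section 4 we show that (A3) cannot be dropped from the application to convex minimization in $\ell^2$.

The closest negative results known to us concern nonexpansive mappings. Counterexamples to convergence address one method at a time: see [6] for Mann's iteration, [8, 17] for Halpern's, and [1] for Cesàro means. The lower bounds of Contreras and Cominetti [5] cover general averaging iterations, but concern the rate of the residual. Theorem 3.1 excludes convergence itself for the whole family of methods.

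The proof has two parts. We build a nonexpansive retraction onto a segment, together with curves accumulating on that segment. From these curves, a small step towards $u$ moves the retracted point *away* from $x^*$, and averaging cannot cancel the effect. We then show that a method which is correct for nonexpansive mappings is forced to rely on such small steps. We use four classical devices: McShane's extension formula [11], corrugated curves as in [9], the comparison of means through $g''/g'$ [12], and Baire's theorem.

## 2. Preliminaries

We write $s_\pm=\max\{\pm s,0\}$ and $[s]=\min\{s_+,1\}$. The coordinates of $x\in\mathbb R^3$ in the standard basis $e_1,e_2,e_3$ are $t(x),w(x),h(x)$. The closed ball of radius $3$ about the origin of $\mathbb R^3$ is denoted by $B$.

### 2.1. Nearly nonexpansive mappings

A mapping satisfying (1.2) with $k_n=1$ is called *nearly nonexpansive* with sequence $\{a_n\}$ [13]. If it is uniformly continuous, it is also asymptotically nonexpansive in the intermediate sense [4].

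**Remark 2.1.** Suppose that $T^n$ converges uniformly to a nonexpansive mapping $P$. Then $T$ is nearly nonexpansive with $a_n=2\sup_x\|T^nx-Px\|$, provided these numbers are finite, and (A4) holds for arbitrary sequences $\{x_n\}$ and $\{y_n\}$.

### 2.2. Averaging schemes

**Definition 2.1.** An *averaging rule* is a nonnegative square matrix $\mathbf c=(c_{kj})_{k,j=1}^d$ such that $b_k:=1-\sum_jc_{kj}\ge0$ for all $k$ and $\mathbf c^n\to0$ as $n\to\infty$. Given $T:C\to C$ and $u\in C$, an *output* of the rule is the last component $z_d$ of any solution in $C^d$ of

$$z_k=b_ku+\sum_{j=1}^dc_{kj}Tz_j,\qquad k=1,\dots,d.\tag{2.1}$$

An *averaging scheme* is an arbitrary sequence of averaging rules. An *orbit* of the scheme for $T$ is a sequence whose $n$th term is an output of the $n$th rule.

The rules do not depend on $T$. Their sizes are unrestricted, and successive rules need not be related. For compact $C$ and continuous $T$, outputs exist by Schauder's theorem.

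**Example 2.1.** A point obtained from $u$ by finitely many applications of $T$ and convex combinations with fixed weights is the output of a strictly lower triangular rule. Indeed, each new point is a convex combination of $u$ and images of earlier points. This covers the Halpern, Mann and Ishikawa iterations started at $u$, with any powers, means, inner loops and scheduled restarts. It covers (1.3) with $\mathscr F(x)=x-u$, $\mu\le1$ and $x_1=u$.

**Example 2.2.** Consider the implicit equation $z=\alpha u+(1-\alpha)\sum_{j=0}^m\omega_jT^jz$, where $\alpha\in(0,1]$ and $(\omega_j)$ is a probability vector. Move the term $j=0$ to the left and take $z,Tz,\dots,T^{m-1}z$ as unknowns. This gives (2.1). Every index leads to the row of $z$, whose sum is less than $1$, so $\mathbf c^n\to0$.

**Lemma 2.1.** *Let $\mathbf c$ be an averaging rule and $\theta\in[0,1]$. If $\xi\in\mathbb R^d$ and $\xi\le\theta\mathbf c\xi$ componentwise, then $\xi\le0$.*

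*Proof.* We have $\xi\le\theta^n\mathbf c^n\xi\to0$. □

**Definition 2.2.** Take $C=B$ and $u=e_3$. A scheme is *consistent* if, for every nonexpansive $U:B\to B$ whose iterates converge uniformly, its orbits converge to the point of $\mathrm{Fix}(U)$ nearest to $u$.

## 3. Main results

Until Theorem 3.2, we take $C=B$ and $u=e_3$. Fix $\varepsilon\in(0,1/10]$ and put

$$Z=\{\zeta\in\mathbb R^3:\|\zeta\|\le1,\ t(\zeta)\ge\cos^2\varepsilon\},\qquad N(x)=\max_{\zeta\in Z}\langle\zeta,x\rangle .$$

The function $N$ is sublinear and $1$-Lipschitz, and may be negative. For $\zeta\in Z$ we have $\|\zeta-e_1\|^2\le2\sin^2\varepsilon$, so

$$\|\zeta-e_1\|\le2\varepsilon.\tag{3.1}$$

For $i\ge1$, let $h_i=4^{-i}$ and $\delta_i=\varepsilon h_i^2/256$. Choose smooth curves $\Gamma_i:[0,1]\to\mathbb R^3$ such that

$$\Gamma_i(0)=h_ie_3,\qquad \Gamma_i'=\frac{(\cos\vartheta_i,\sin\vartheta_i,0)}{\cos\varepsilon},\qquad\max|\vartheta_i|<\varepsilon,\qquad\|\Gamma_i(r)-(r,0,h_i)\|\le\delta_i.$$

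For example, take $\vartheta_i(r)=\varepsilon\tanh(A\sin A'r)$. Over a period, $\sin\vartheta_i$ has mean zero, and the mean of $\cos\vartheta_i$ tends to $\cos\varepsilon$ as $A\to\infty$. It therefore suffices to choose first $A$ and then $A'$ large.

Let $H=\{0\}\cup\bigcup_i[2h_i,3h_i]$. Let $E$ consist of the points $\Gamma_i(r)$ and the *flat* points $(r,0,h)$, where $r\in[0,1]$, $i\ge1$ and $h\in H$. Give each such point $y$ the label $f(y)=r$, and define

$$R(x)=\inf_{y\in E}\{f(y)+N(x-y)\},\qquad\rho(x)=[R(x)].$$

**Proposition 3.1.**

(a) *For each $i$ there is $\sigma_i>0$ such that $N(\Gamma_i(r)-\Gamma_i(s))\ge r-s+\sigma_i|r-s|$ for $r,s\in[0,1]$.*

(b) *If exactly one of $y,y'\in E$ lies on $\Gamma_i$, then $N(y-y')\ge f(y)-f(y')+2\delta_i$.*

(c) *$R=f$ on $E$, and $R(x)-R(x')\le N(x-x')$ for all $x,x'$. In particular, $R$ is $1$-Lipschitz and $R-t$ is $2\varepsilon$-Lipschitz.*

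*Proof.* (a) For $r\ge s$, test with $e_1\in Z$ and use $\min t(\Gamma_i')>1$. For $r<s$, test with $(\cos^2\varepsilon)e_1\in Z$ to get the lower bound $-|r-s|\cos\varepsilon$.

(b) Put $a=f(y)-f(y')$, $v=h(y)-h(y')$ and $s=\varepsilon v/2$. The vector $(\sqrt{1-s^2},0,s)$ belongs to $Z$. Since $|a|\le1$,

$$N(a,0,v)\ge a-s^2+sv\ge a+\varepsilon v^2/4.$$

Each $h_j$ is at distance at least $h_j/4$ from every other height occurring in $E$. Hence $\delta_j\le\varepsilon v^2/16$ whenever $y$ or $y'$ lies on $\Gamma_j$. It follows that $\|y-y'-(a,0,v)\|\le\varepsilon v^2/8$, and so $N(y-y')\ge a+\varepsilon v^2/8\ge a+2\delta_i$.

(c) For two flat points, testing with $e_1$ gives $N(y-y')\ge f(y)-f(y')$. By (a) and (b), this inequality holds throughout $E$, so $R=f$ on $E$. The other assertions follow from the subadditivity of $N$ and (3.1). □

We next join the curves and the flat points into a surface. For $(r,h)\in[0,1]^2$, let

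$$W(r,h)=\sum_iw(\Gamma_i(r))\Bigl(1-\frac{4|h-h_i|}{h_i}\Bigr)_+ .$$

The tent functions in this sum have disjoint supports and vanish on $H$. The Lipschitz constant of $W$ is at most $\tan\varepsilon+\sup_i4\delta_i/h_i\le2\varepsilon$. By Proposition 3.1(c), $R$ is an increasing bijection on every line parallel to $e_1$. Thus there is a unique point $S(r,h)$ with

$$R(S(r,h))=r,\qquad w(S(r,h))=W(r,h),\qquad h(S(r,h))=h.$$

By uniqueness,

$$S(r,h_i)=\Gamma_i(r),\qquad S(r,h)=(r,0,h)\quad\text{for }h\in H.\tag{3.2}$$

As $R-t$ and $W$ are $2\varepsilon$-Lipschitz, increments of $S$ satisfy $\|\Delta S\|\le(1+2\varepsilon)\|(\Delta r,\Delta h)\|+2\varepsilon\|\Delta S\|$. So $S$ has Lipschitz constant at most $(1+2\varepsilon)/(1-2\varepsilon)\le3/2$. Since $S(0,0)=0$, it takes values in $B$.

Let $\mathcal T$ be the set of nondecreasing $1$-Lipschitz functions $\tau:[0,1]\to[0,1]$ with $\tau(0)=0$. It is complete in the uniform metric. For $\tau\in\mathcal T$, define $T_\tau:B\to B$ by

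$$T_\tau x=S\bigl(\rho(x),\tau([h(x)])\bigr).$$

**Proposition 3.2.** *Every iterate of $T_\tau$ is $(1+8\varepsilon)$-Lipschitz. If $\tau(h)<h$ for all $h>0$, then $\mathrm{Fix}(T_\tau)=[0,1]e_1$, and $T_\tau^n$ converges uniformly to the nonexpansive retraction $Px=\rho(x)e_1$.*

*Proof.* We have $T_\tau^nx=S(\rho(x),\tau^n([h(x)]))$. The mapping $x\mapsto(R(x),h(x))$ is $(1+2\varepsilon)$-Lipschitz, and $(1+2\varepsilon)^2/(1-2\varepsilon)\le1+8\varepsilon$. This proves the first assertion.

By (3.2), $T_\tau$ fixes the segment $[0,1]e_1$ and $\|T_\tau^nx-Px\|\le\frac32\tau^n(1)$. If $\tau$ has no positive fixed point, then $\tau^n(1)\to0$, and the remaining assertions follow. □

The next proposition describes the effect of one averaging step. At a flat level, the anchor pulls $\rho$ towards $0$. At the level of a curve, it pushes $\rho$ up to $\varepsilon/2$.

**Proposition 3.3.** *For each $i$ there are $K,M>0$ such that both pairs*

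(a) $p=2h_i$, $\ \Phi(r)=r$,

(b) $p=h_i$, $\ \Phi(r)=(e^{-Kr}-e^{-K\varepsilon/2})_+$

*have the following property. For every finite probability vector $(b,c_1,\dots,c_d)$ and all $r_j\in[0,1]$, the point $x=bu+\sum_jc_jS(r_j,p)$ satisfies*

$$\Phi(\rho(x))\le\sum_jc_j\Phi(r_j)+Mb^2.\tag{3.3}$$

*Proof.* Since $0\le\Phi\le1$, it suffices to prove (3.3) without its last term for $b\le b_0$, where $b_0\in(0,1/2]$ depends only on $i$ and the construction above. One then takes $M=b_0^{-2}$.

(a) For $b\le h_i$, the point $x=(\sum c_jr_j,0,p+b(1-p))$ is flat. Hence $\rho(x)=\sum c_jr_j$.

(b) Write $\Gamma=\Gamma_i$ and $\kappa=\max\|\Gamma''\|$. We first show that, for sufficiently small $b_0$,

$$R\bigl(bu+(1-b)\Gamma(\ell)\bigr)\ge\ell+\varepsilon b/10\qquad(0\le\ell\le\varepsilon/2,\ 0\le b\le b_0).\tag{3.4}$$

Put $x'=bu+(1-b)\Gamma(\ell)$, so that $\|x'-\Gamma(\ell)\|\le2b$. We bound $f(y)+N(x'-y)$ from below for each $y\in E$.

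If $y$ is not on $\Gamma$, Proposition 3.1(b) gives the bound $\ell+2\delta_i-2b$, which is at least $\ell+b$ when $b\le\delta_i/2$. If $y=\Gamma(s)$ and $|s-\ell|\ge3b/\sigma_i$, Proposition 3.1(a) gives the bound $\ell+b$.

It remains to consider $y=\Gamma(s)$ with $|s-\ell|<3b/\sigma_i$. Let

$$\zeta=(\cos^2\varepsilon)\,\Gamma'(\ell)+(\sin\varepsilon)\,e_3.$$

This is a unit vector in $Z$ with $\langle\zeta,\Gamma'(\ell)\rangle=1$. Since $\|\Gamma(\ell)-\Gamma(0)\|\le\ell/\cos\varepsilon$,

$$\langle\zeta,u-\Gamma(\ell)\rangle\ge(1-h_i)\sin\varepsilon-\ell\ge\tfrac34\sin\varepsilon-\tfrac12\varepsilon\ge\varepsilon/5.$$

Taylor's formula now gives

$$s+N(x'-\Gamma(s))\ge s+\langle\zeta,\Gamma(\ell)-\Gamma(s)\rangle+\frac{\varepsilon b}5\ge\ell-\frac{9\kappa b^2}{2\sigma_i^2}+\frac{\varepsilon b}5.$$

This proves (3.4) for small $b_0$.

We now reduce a general convex combination to (3.4). Take $K=\max\{2\kappa,20/\varepsilon\}$. Put $\hat c_j=c_j/(1-b)$ and $s_j=\min\{r_j,\varepsilon/2\}$, and define $\ell\in[0,\varepsilon/2]$ by

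$$e^{-K\ell}=\sum_j\hat c_je^{-Ks_j}.$$

Then $\Phi(\ell)=\sum\hat c_j\Phi(r_j)$.

Let $\zeta\in Z$ be arbitrary and set $g(r)=\langle\zeta,\Gamma(r)\rangle$. By (3.1), $g'\ge1-2\varepsilon/\cos\varepsilon\ge1/2$, while $|g''|\le\kappa$. Thus $g'(r)e^{Kr}$ is nondecreasing. Integration yields

$$g(r)\ge g(\ell)+\frac{g'(\ell)}K\bigl(1-e^{-K(r-\ell)}\bigr),\qquad r\in[0,1].$$

Consequently $\sum\hat c_jg(r_j)\ge\sum\hat c_jg(s_j)\ge g(\ell)$. As $\zeta$ was arbitrary, the point $x'=bu+(1-b)\Gamma(\ell)$ satisfies $N(x'-x)\le0$. Proposition 3.1(c) gives $R(x)\ge R(x')$, and (3.4) gives $\rho(x)\ge\ell+\varepsilon b/10$.

Finally, $e^{-K\varepsilon b/10}\le e^{-2b}\le1-b$ for $b\le1/2$. Hence

$$\Phi(\rho(x))\le\bigl((1-b)e^{-K\ell}-e^{-K\varepsilon/2}\bigr)_+\le(1-b)\Phi(\ell)=\sum_jc_j\Phi(r_j).\qquad\square$$

The errors $Mb^2$ in (3.3) accumulate through a rule. We control their total by applying the same rule to a nonexpansive mapping. For $p\in(0,1/2]$, let

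$$U_px=(1-p)x+p\|x\|e_1,\qquad x\in B.$$

This is an averaged nonexpansive self-mapping of $B$. Its iterates converge pointwise, and hence uniformly by equicontinuity. Its fixed point nearest to $u$ is $0$.

We say that $\tau\in\mathcal T$ *stalls at* $p$ if $\tau(h)=\min\{h,p\}$ for $0\le h\le2p$.

**Proposition 3.4.** *Let $(p,\Phi)$ be either pair in Proposition 3.3, and let $\tau$ stall at $p$. There is $M'$ such that, for every averaging rule, every output $z$ for $T_\tau$ and every output $\bar z$ for $U_p$,*

$$\Phi(\rho(z))\le M'\|\bar z\|.$$

*Proof.* Let $(z_k)$ and $(\bar z_k)$ be the corresponding solutions of (2.1). We have $\|\bar z_k\|-1\le\sum_jc_{kj}(\|\bar z_j\|-1)$, so $\|\bar z_k\|\le1$ by Lemma 2.1. The heights $v_k=h(\bar z_k)$ satisfy

$$v_k=b_k+(1-p)\sum_jc_{kj}v_j.\tag{3.5}$$

Lemma 2.1 gives $v_k\ge0$, and then $v_k\ge b_k$. Put $m_k=t(U_p\bar z_k)$, so that $m_k\le\|\bar z_k\|$. Since $t(\bar z_k)=\sum_jc_{kj}m_j$ and $\|\bar z_k\|-t(\bar z_k)\ge v_k^2/2$, we obtain

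$$m_k\ge\sum_jc_{kj}m_j+\frac p2v_k^2.\tag{3.6}$$

The heights $h(z_k)$ lie in $[0,1]$. The numbers $g_k=h(z_k)-p$ satisfy

$$g_k=(1-p)b_k+\sum_jc_{kj}\bigl(\tau(h(z_j))-p\bigr).$$

Because $\tau(h)\ge\min\{h,p\}$, we have $(g_k)_-\le\sum_jc_{kj}(g_j)_-$. Hence $g_k\ge0$ by Lemma 2.1. Since $\tau$ is $1$-Lipschitz and stalls at $p$,

$$0\le\tau(h(z_j))-p\le(g_j-p)_+\le\min\{(1-p)g_j,\ g_j^2/(4p)\}.$$

The first bound in the minimum, together with (3.5) and Lemma 2.1, gives $g_k\le v_k$. The second then gives

$$\|T_\tau z_j-S(\rho(z_j),p)\|\le v_j^2/p.$$

Let $\Lambda$ be a Lipschitz constant of $\Phi$, and put $Q_k=\Phi(\rho(z_k))+\Lambda v_k^2/p$. Using (3.3), the last estimate and $b_k\le v_k$, we get

$$Q_k\le\sum_jc_{kj}Q_j+(M+\Lambda/p)v_k^2.$$

Take $M'=2(M+\Lambda/p)/p$. By (3.6), Lemma 2.1 applies to $\xi_k=Q_k-M'm_k$. Therefore $\Phi(\rho(z_d))\le M'm_d\le M'\|\bar z_d\|$. □

We can now prove the main theorem.

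**Theorem 3.1.** *Let $0<\varepsilon\le1/10$ and $u=e_3$, and let countably many consistent averaging schemes be given. Then there is $T:B\to B$ with the following properties.*

(a) *$\mathrm{Fix}(T)=[0,1]e_1$, so the fixed point nearest to $u$ is $x^*=0$.*

(b) *Every $T^n$ is $(1+8\varepsilon)$-Lipschitz, and $T^n$ converges uniformly to a nonexpansive retraction onto $\mathrm{Fix}(T)$. In particular, $T$ is nearly nonexpansive and* (A4) *holds.*

(c) *Every orbit $\{x_n\}$ for $T$ of each of the given schemes satisfies*

$$\limsup_{n\to\infty}\|x_n-x^*\|\ge\frac\varepsilon2,\qquad\limsup_{m,n\to\infty}\|x_n-x_m\|\ge\frac\varepsilon2.$$

*In fact, $T_\tau$ has these properties for all $\tau$ in a dense $G_\delta$ subset of $\mathcal T$.*

*Proof.* Fix one of the schemes, and let $O_n(\tau)$ be the set of outputs of its $n$th rule for $T_\tau$. The mapping $(\tau,x)\mapsto T_\tau x$ is continuous and $B$ is compact. Passing to limits in (2.1) shows that $\{\tau:O_n(\tau)\subseteq V\}$ is open for every open $V$. Hence, for $j\ge1$, the following sets are open:

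$$\mathcal G_j=\bigcup_{n\ge j}\{\tau:\rho<1/j\text{ on }O_n(\tau)\},\qquad\mathcal G_j'=\bigcup_{n\ge j}\{\tau:\rho>\varepsilon/2-1/j\text{ on }O_n(\tau)\}.$$

By consistency, the outputs for each $U_p$ tend to $0$. Proposition 3.4 therefore shows that $\mathcal G_j$ contains every function stalling at some $2h_i$. It also shows that $\mathcal G_j'$ contains every function stalling at some $h_i$, because the corresponding $\Phi$ is nonincreasing and is positive on $[0,\varepsilon/2)$.

Given $\tau\in\mathcal T$ and $p\in(0,1/2]$, the function

$$\tau_p(h)=\max\{\min\{h,p\},\ \tau(h)-p\}$$

belongs to $\mathcal T$, stalls at $p$, and is within $p$ of $\tau$. Thus $\mathcal G_j$ and $\mathcal G_j'$ are dense.

The sets $\{\tau:\tau(1/j)<1/j\}$ are also open, and they are dense because they contain $\theta\tau$ for all $\tau\in\mathcal T$ and $\theta\in(0,1)$. Since $h-\tau(h)$ is nondecreasing, a function belonging to all of them satisfies $\tau(h)<h$ for $h>0$.

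Intersect all these sets, over all $j$ and all the given schemes. By Baire's theorem, the result is a dense $G_\delta$ set. For $\tau$ in it, Proposition 3.2 and Remark 2.1 give (a) and (b). Moreover, every orbit satisfies

$$\liminf_{n\to\infty}\rho(x_n)=0,\qquad\limsup_{n\to\infty}\rho(x_n)\ge\varepsilon/2.$$

Since $\rho$ is $1$-Lipschitz and $\rho(0)=0$, this proves (c). □

**Corollary 3.1.** *No averaging scheme converges to the fixed point nearest to $u$ for every $T:B\to B$ having property* (b) *of Theorem 3.1. Moreover, a single such $T$ makes every consistent scheme with computable rules diverge.*

*Proof.* A nonexpansive mapping with uniformly convergent iterates has property (b). A scheme as in the first assertion would therefore be consistent, contrary to Theorem 3.1. For the second assertion, only countably many sequences of rules can be generated by a program. □

**Remark 3.1.** It is essential that the coefficients are prescribed. Let $T$ have property (b), with limit $P$. Put

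$$y_{n,0}=T^nu,\qquad y_{n,k}=T^n\Bigl(\frac{u+ky_{n,k-1}}{k+1}\Bigr)\quad(1\le k\le n),$$

and let $x_n$ be one of these points nearest to $u$. Then $\mathrm{dist}(x_n,\mathrm{Fix}(T))\to0$. For fixed $k$, the points $y_{n,k}$ tend to $Pz_k$, where $z_k$ is the $k$th Halpern iterate of $P$ with weights $1/(k+1)$. By [18], $z_k\to x^*$. Hence $\limsup\|x_n-u\|\le\|x^*-u\|$, and so $x_n\to x^*$.

We return to (1.3). For regular step sizes, the condition $a_n/\alpha_n\to0$ is sharp already in the plane.

**Theorem 3.2.** *Assume* (A1) *and* (A2). *Suppose that $\{\alpha_n\}\subset(0,1)$ is strictly decreasing and that $\alpha_{2n}\ge c\alpha_n$ for all $n$ and some $c>0$. Let $\delta>0$. Then there are $u,x_1\in\mathbb R^2$ and a uniformly continuous nearly nonexpansive $T:\mathbb R^2\to\mathbb R^2$ with sequence $a_n=\delta\alpha_n$ such that* (1.3), *with $\mathscr F(x)=x-u$ and $\mu=1$, satisfies* (A4) *and converges to a fixed point different from $x^*$.*

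*Proof.* By scaling, we may assume $\delta=1$. Write points as $(t,v)$, and put

$$\lambda=\inf\lambda_n,\qquad\gamma=(1-\alpha_1)\lambda c/2,\qquad u=(-\gamma,1).$$

Let $\sigma(t)=t$ for $t\le0$, $\sigma(\alpha_n)=\alpha_{n+1}$ for all $n$, and $\sigma(t)=\alpha_2$ for $t\ge\alpha_1$. Extend $\sigma$ affinely between consecutive $\alpha_n$. It is nondecreasing and uniformly continuous. Define

$$T(t,v)=\bigl(\sigma(t+\min\{t_+/\gamma,|v|\}),\,0\bigr).$$

Then $T^n(t,v)=(\min\{t,0\}+e_n(t,v),0)$ with $0\le e_n(t,v)\le\alpha_n$. Hence $T$ is nearly nonexpansive with sequence $\{\alpha_n\}$, and (A4) holds. Also $\mathrm{Fix}(T)=(-\infty,0]\times\{0\}$, so $x^*=(-\gamma,0)$.

Choose $x_1=(t_1,0)$ with $t_1$ so large that $t(y_1)\ge\gamma\alpha_1$. We always have $v(x_n)\ge0$, and hence $v(y_n)\ge\alpha_n$. If $t(y_n)\ge\gamma\alpha_n$, then $t(T^ny_n)\ge\sigma^n(\alpha_n)=\alpha_{2n}\ge c\alpha_n$. Therefore

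$$t(y_{n+1})\ge(1-\alpha_1)\lambda c\alpha_n-\gamma\alpha_{n+1}\ge\gamma\alpha_{n+1}.$$

By induction, $t(y_n)>0$ for all $n$, so $\|T^ny_n\|\le\alpha_n$. Thus $\|x_{n+1}\|\le(1-\lambda)\|x_n\|+(1+\|u\|)\alpha_n$, and $x_n\to0\ne x^*$. □

## 4. Applications

Theorem 4.1 of [14] applies (1.3) to $T=I-\nabla\psi$. Convexity of $\psi$ makes $I-T$ monotone, and one may ask whether this makes (A3) unnecessary. It does not, even when the minimizer is unique.

**Theorem 4.1.** *Let $\{\alpha_n\}$ and $\{\lambda_n\}$ be any sequences satisfying* (A1) *and* (A2). *There are a closed convex set $C\subset\ell^2$, a point $u\in C$ and a differentiable convex function $\psi:\ell^2\to\mathbb R$ such that:*

(a) *$\nabla\psi$ is uniformly continuous, and $0\in C$ is the only minimizer of $\psi$;*

(b) *$T=I-\nabla\psi$ maps $C$ into $C$ and is nearly nonexpansive there;*

(c) *the sequence* (1.3), *with $\mathscr F(x)=x-u$, $\mu=1$ and $x_1=u$, satisfies* (A4) *and is unbounded.*

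*Proof.* *Step 1: a planar block.* Let $0<V\le1\le A$, $\sigma=V/A$, $M>0$ and $0<\beta\le1/4$. Define convex functions on $\mathbb R^2$ by

$$q(w,h)=\frac\beta2w^2+\frac14h^2+\frac18\bigl((h+\sigma w)_-\bigr)^2,$$

$$\psi(w,h)=q(w,h)+\frac14(h_+)^2+\int_0^h\min\{Ms_+,V\}\,ds.$$

The function $q$ is $\beta$-strongly convex with $1$-Lipschitz gradient. Hence $G=I-\nabla q$ is $(1-\beta)$-Lipschitz. For $w\ge0$, the mapping $T=I-\nabla\psi$ is given by

$$T(w,h)=\begin{cases}\bigl((1-\beta)w,\ -\min\{Mh,V\}\bigr),&h\ge0,\\[2pt] G(w,h)=\bigl((1-\beta)w,\ h/2\bigr)+\frac14(h+\sigma w)_-\,(\sigma,1),&h\le0.\end{cases}\tag{4.1}$$

In the second case, the new second coordinate lies in $[h/2,0]$. So $T$ maps the half-plane $\{w\ge0\}$ into the quadrant $\{w\ge0,\ h\le0\}$, and $T^n=G^{n-1}T$ on this half-plane. There we also have $T(w,h)=G(w,\min\{h,0\})-(0,\min\{Mh_+,V\})$. Consequently

$$\|T^nx-T^ny\|\le\|x-y\|+(1-\beta)^{n-1}V.\tag{4.2}$$

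Gradient descent with unit step satisfies $q(G^kz)\le\|z\|^2/(2k)$ [2, Theorem 3.1]. Each step decreases $q$ by at least half its squared length, and the step lengths are nonincreasing. Hence $\|G^jz-G^{j+1}z\|\le\|z\|/k$ for $j\ge2k$. On the half-plane this gives

$$\|T^nx-T^{n+1}x\|\le\frac{\|Tx\|}{\lfloor(n-1)/2\rfloor},\qquad n\ge3.\tag{4.3}$$

*Step 2: a large excursion.* Run (1.3) in this block with $x_1=u=(0,V)$. We claim that, given $V$ and $A$, one can choose $M$ and $\beta$ so that $w(x_n)>A/2$ for some $n$.

Put $\lambda=\inf\lambda_n$ and $d_n=(h(x_n))_-/V$. Then $h(y_n)\ge V(\alpha_n-d_n)$. Induction using (4.1) gives

$$d_n\le1,\qquad -2^{1-n}V\le h(T^ny_n)\le0,\qquad d_{n+1}\le(1-\lambda_n)d_n+\lambda_n2^{1-n}.$$

Thus $d_n\le D_n$, where $D_1=0$ and $D_{n+1}=(1-\lambda)D_n+2^{1-n}$. The sequence $\{D_n\}$ is summable and does not depend on $M$ or $\beta$.

Let $J=\{n\ge2:\alpha_n\ge2D_n\}$. Then $s=\sum_{n\notin J}\alpha_n$ is finite, so $J$ is infinite by (A1). Put $\gamma=\lambda\sigma V/32$. Choose $n_0$ such that $\alpha_nA\le\gamma$ for $n\ge n_0$, and then $n_1$ such that

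$$\gamma\,\#(J\cap[n_0,n_1])\ge(s+1)A.$$

Set $\beta=1/(4n_1^2)$ and $M=2/\min_{n\le n_1}\alpha_n$.

Suppose that $w(x_n)\le A/2$ for all $n$. For $n\in J$ with $n\le n_1$, we have $Mh(y_n)\ge V$. By (4.1), the first application of $T$ to $y_n$ produces the second coordinate $-V$, and the next one contributes at least $\sigma V/8$ to the first coordinate. Hence, for all $n\le n_1$,

$$w(T^ny_n)\ge(1-\beta)^n\Bigl(w(y_n)+\frac{\sigma V}8\mathbf 1_J(n)\Bigr).$$

Since $(1-\beta)^n\ge1-\beta n_1\ge1/2$ and $w(y_n)=(1-\alpha_n)w(x_n)$, it follows that

$$w(x_{n+1})\ge w(x_n)-(\beta n_1+\alpha_n)A+2\gamma\mathbf 1_J(n).$$

Summing from $n_0$ to $n_1$ gives $w(x_{n_1+1})\ge-A/4-sA+(s+1)A=3A/4$, a contradiction.

*Step 3: the direct sum.* For $i\ge1$, take the block $\psi_i$ supplied by Step 2 for $V_i=2^{-i}$ and $A_i=2i$. Identify $\ell^2$ with $\ell^2(\mathbb N;\mathbb R^2)$, and put

$$\psi(x)=\sum_i\psi_i(w^{(i)},h^{(i)}),\qquad C=\{x:w^{(i)}\ge0\text{ for all }i\},\qquad u=((0,V_i))_i.$$

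The series converges because $0\le\psi_i(z)\le\|z\|^2+V_i\|z\|$. Its sum is convex and vanishes only at $0$. The blockwise gradient is the sum of a Lipschitz mapping and the mapping with components $(0,\min\{M_ih^{(i)}_+,V_i\})$. The latter is a uniform limit of Lipschitz mappings, since $\sum V_i^2<\infty$. So the blockwise gradient is uniformly continuous, and integration along segments identifies it with $\nabla\psi$. This proves (a).

By (4.1), (4.2) and Minkowski's inequality, (b) holds with

$$a_n=\Bigl(\sum_iV_i^2(1-\beta_i)^{2n-2}\Bigr)^{1/2}\to0.$$

The iteration (1.3) acts separately on the blocks, so Step 2 gives $\sup_n\|x_n\|>i$ for every $i$. On the other hand, $T0=0$ implies that $\|x_n\|$ and $\|y_n\|$ are at most $\|u\|+\sum_{j<n}a_j=o(n)$. Estimate (4.3) passes to the direct sum, and $\|Tx\|\le\|x\|+a_1$. Therefore (A4) holds, and (c) is proved. □

## 5. Conclusion

For nearly nonexpansive mappings in dimension at least three, some link between the coefficients and the mapping, such as (A3), is needed by every prescribed averaging method. Uniform convergence of the iterates and a common Lipschitz constant close to $1$ cannot replace it. For the Sahu–Yao iteration, the order $a_n=o(\alpha_n)$ is optimal for strictly decreasing steps with $\alpha_{2n}\ge c\alpha_n$, and the condition cannot be omitted for convex gradient steps in $\ell^2$. Theorem 3.1 does not address the plane, schemes with negative coefficients, or the narrower class of mappings with $a_n=0$.

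## References

[1] H.H. Bauschke, T.T. Tung, Cesàro means of firmly nonexpansive iterates need not converge strongly, arXiv:2605.25491, 2026.

[2] A. Beck, M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, SIAM J. Imaging Sci. 2 (2009), 183-202.

[3] F.E. Browder, Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces, Arch. Rational Mech. Anal. 24 (1967), 82-90.

[4] R.E. Bruck, T. Kuczumow, S. Reich, Convergence of iterates of asymptotically nonexpansive mappings in Banach spaces with the uniform Opial property, Colloq. Math. 65 (1993), 169-179.

[5] J.P. Contreras, R. Cominetti, Optimal error bounds for non-expansive fixed-point iterations in normed spaces, Math. Program. 199 (2023), 343-374.

[6] A. Genel, J. Lindenstrauss, An example concerning fixed points, Israel J. Math. 22 (1975), 81-86.

[7] K. Goebel, W.A. Kirk, A fixed point theorem for asymptotically nonexpansive mappings, Proc. Amer. Math. Soc. 35 (1972), 171-174.

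[8] B. Halpern, Fixed points of nonexpanding maps, Bull. Amer. Math. Soc. 73 (1967), 957-961.

[9] N.H. Kuiper, On $C^1$-isometric imbeddings I, Indag. Math. 17 (1955), 545-556.

[10] T.C. Lim, H.K. Xu, Fixed point theorems for asymptotically nonexpansive mappings, Nonlinear Anal. 22 (1994), 1345-1355.

[11] E.J. McShane, Extension of range of functions, Bull. Amer. Math. Soc. 40 (1934), 837-842.

[12] J.W. Pratt, Risk aversion in the small and in the large, Econometrica 32 (1964), 122-136.

[13] D.R. Sahu, Fixed points of demicontinuous nearly Lipschitzian mappings in Banach spaces, Comment. Math. Univ. Carolin. 46 (2005), 653-666.

[14] D.R. Sahu, J.C. Yao, A generalized hybrid steepest descent method and applications, J. Nonlinear Var. Anal. 1 (2017), 111-126.

[15] T. Shimizu, W. Takahashi, Strong convergence theorem for asymptotically nonexpansive mappings, Nonlinear Anal. 26 (1996), 265-272.

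[16] N. Shioji, W. Takahashi, A strong convergence theorem for asymptotically nonexpansive mappings in Banach spaces, Arch. Math. 72 (1999), 354-359.

[17] T. Suzuki, Reich's problem concerning Halpern's convergence, Arch. Math. 92 (2009), 602-613.

[18] R. Wittmann, Approximation of fixed points of nonexpansive mappings, Arch. Math. 58 (1992), 486-491.

[19] I. Yamada, The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings, in: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, Elsevier, 2001, pp. 473-504.
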